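\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ym}{\mathsf{y}_{\mathsf{m}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\cc}{\mathbf{c}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Nonholonomic Source Seeking Without Velocity Measurements:\\ Exponentially Convergent Torque Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a nonholonomic vehicle with constant forward speed and yaw-torque input that must bring a laterally mounted scalar sensor to the minimizer of an unknown field. The speed, inertia, damping, and sensor offset are unknown positive constants. For radially symmetric fields, Wang recently obtained local practical stability by output feedback, and semi-global practical stability when the speed and yaw rate are measured. We obtain exact exponential convergence from the scalar measurement alone. The field need not be symmetric or convex: it is assumed to be $C^2$ and radially unbounded, with a nondegenerate minimum as its only critical point. The main tool is an estimator that recovers the yaw-rate error, up to a positive constant factor, from the response of the signal to a short probing torque. Two designs are given. The first probes at a fixed, sufficiently high frequency and converges semi-globally; a variant tolerates small measurement noise at the cost of a residual error. The second changes its frequency online, finitely many times. With noise-free measurements, it converges from every initial state and for all plant parameters, provided that its frequency schedule dominates the growth and regularity constants of the field. One explicit schedule does so for all polynomial fields in the above class, among others.
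\end{abstract}

\section{Introduction}
\label{sec:introduction}

A source-seeking vehicle has to find the extremum of a spatial signal while knowing only the signal value at its sensor. The usual approach is extremum seeking \cite{KW}, in which a periodic perturbation reveals a direction of descent. We study a vehicle that moves forward at constant speed, is steered by a yaw torque, and carries its sensor on one side. Such a vehicle cannot stop, but its sensor can: it stays at rest when the vehicle circles around it. The torque that sustains this motion depends on unknown physical parameters. The controller must therefore find the source, which we take to be a minimum, and this torque at the same time.

Most of the literature treats the velocities of a unicycle as inputs. One may tune the forward velocity \cite{Zhang}, or fix it and tune the angular velocity \cite{CK,MTS}. Recent contributions include an event-triggered design for quadratic fields \cite{ROK} and a design for non-radial fields that excites both velocities \cite{YDZ}. Both give practical convergence, that is, convergence to a small neighborhood of the source. Exact convergence in extremum seeking has been obtained by letting the perturbation vanish \cite{AT,YDK1}, and this method has been applied to a unicycle with two velocity inputs in a quadratic field \cite{YDK2}. These unicycle results do not cover a vehicle whose only input is a torque.

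For force and torque inputs, the standard tool is the symmetric-product approximation \cite{Bullo}. Suttner and Krsti\'c used it for torque-controlled vehicles in the plane and in space \cite{SK1,SK2}. It relies on a large, fast oscillation of the input that is never switched off, and it leads to practical stability.

Our starting point is the paper of Wang \cite{Wang}, which introduced the problem considered here. Its torque is the sum of a fast oscillation and a tuned bias, and its field is radially symmetric. With the scalar measurement alone, \cite[Theorem~1]{Wang} gives local practical stability. If the speed and yaw rate are also measured, the bias can integrate the yaw-rate error, and \cite[Theorem~2]{Wang} gives semi-global practical stability. In both cases the yaw rate keeps a ripple that does not shrink as the frequency grows. To our knowledge, these are the strongest results available for this vehicle. We keep the plant, the objective, the integral bias law, and the energy function of \cite{Wang}, but we extract information from the signal in a different way.

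We make three contributions, all for $C^2$ radially unbounded fields whose only critical point is a nondegenerate minimum. This class contains every field allowed in \cite{Wang}. First, we show that the scalar signal can replace the velocity sensors: a short probe reveals a fixed positive multiple of the yaw-rate error, even while the sensor moves along a level curve (Proposition~\ref{prop:estimation}). Second, we give an output feedback with a fixed, sufficiently high frequency under which the sensor position, yaw rate, and torque converge exponentially to their desired values from any prescribed compact set, with a residual bound for a variant subject to small noise (Theorem~\ref{thm:semiglobal}). Third, we add a supervisor that selects the frequency (Theorem~\ref{thm:global}). For noise-free measurements, and under a condition relating its frequency schedule to the field, convergence becomes global and no bound on any plant parameter is needed. Table~\ref{tab:comparison} compares the results.

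\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Result & Measured & Field & Region & Convergence\\
\hline
\cite[Theorem~1]{Wang} & signal & radial & local & practical\\
\cite[Theorem~2]{Wang} & signal, $v$, $\omega$ & radial & semi-global & practical\\
Theorem~\ref{thm:semiglobal} & signal & Assumption~\ref{ass:field} & semi-global & exact, exponential\\
Theorem~\ref{thm:global} & signal & Assumption~\ref{ass:field} and \eqref{eq:growth} & global & exact, exponential\\
\hline
\end{tabular}
\caption{Guarantees for noise-free measurements.}
\label{tab:comparison}
\end{table}

Several ingredients have precedents. Reading a velocity from the temporal and spatial derivatives of a signal is the principle of optical flow \cite{HS}. Least-squares gradient estimates appear in \cite{Hunnekens}, and a dither amplitude tied to an estimated error appears in \cite{MMB}. Dither frequencies are adapted in \cite{Suttner}. Switching controllers until a performance test stops failing is a classical idea of adaptive control \cite{FB}, and related monitoring functions are used for extremum seeking in \cite{AOH}.

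Section~\ref{sec:preliminaries} fixes the notion of convergence and records a linear lemma. Section~\ref{sec:problem} describes the vehicle and the field. Section~\ref{sec:control} contains the two designs and their analysis. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} closes with open questions.

\section{Exponential Convergence}
\label{sec:preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm.

\begin{definition}
A signal $f$ \emph{converges exponentially} to $f_\infty$ if there are $C,\gamma>0$ such that $|f(t)-f_\infty|\le Ce^{-\gamma t}$ for all $t\ge0$.
\end{definition}

In Theorem~\ref{thm:semiglobal}, the constants are uniform over a prescribed set of initial states. In Theorem~\ref{thm:global}, they may depend on the initial state. We use no averaging theorem, but we need the following standard consequence of observability.

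\begin{lemma}\label{lem:injection}
Suppose that $\dot X=FX$, $X\in\R^n$, is observable from its first component $X^{(1)}$, and let $\lambda>0$. Then there are a symmetric matrix $\Pi\succeq I$ and a constant $c_0>0$ such that, for all $X,G\in\R^n$,
\begin{equation}\label{eq:injection}
2X^\top\Pi\big(FX+GX^{(1)}\big)\le-2\lambda X^\top\Pi X+\lambda c_0(1+|G|)^2\big(X^{(1)}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By pole placement, we can write $FX=F_0X+\Lambda X^{(1)}$ with $\Lambda\in\R^n$ and $F_0+2\lambda I$ Hurwitz. A scaled solution of the Lyapunov equation gives $\Pi\succeq I$ with $2X^\top\Pi F_0X\le-4\lambda X^\top\Pi X$. Now apply $2X^\top\Pi Z\le2\lambda X^\top\Pi X+Z^\top\Pi Z/(2\lambda)$ to $Z=(\Lambda+G)X^{(1)}$.
\end{proof}

\section{Problem Statement}
\label{sec:problem}

The vehicle is that of \cite{Wang}. Its center $(x,y)$, heading $\theta$, and yaw rate $\omega$ obey
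\begin{equation}\label{eq:plant}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,\qquad J\dot\omega=-d_\omega\omega+\tau,
\end{equation}
where the torque $\tau$ is the only input. Let $\ee:=(\cos\theta,\sin\theta)$ and $\nn:=(-\sin\theta,\cos\theta)$. The sensor is located at $p:=(x,y)+\rho\nn$ and returns
\begin{equation}
\ym(t)=\Phi(p(t))+\nu(t),
\end{equation}
where the noise $\nu$ is a bounded measurable function. The constants $v,J,d_\omega,\rho>0$ are unknown, and the controller has access to $\ym$ only.

\begin{assumption}\label{ass:field}
The field $\Phi:\R^2\to\R$ is of class $C^2$, and $\Phi(p)\to\infty$ as $|p|\to\infty$. It has exactly one critical point $p^\star$, and $\nabla^2\Phi(p^\star)$ is positive definite.
\end{assumption}

Thus $p^\star$ is the only point at which $\Phi$ takes its unknown minimum $\Phi^\star$. The fields in \cite{Wang} have the form $\psi(|p-p^\star|^2)$ with $\psi\in C^2$ unbounded and $\psi'>0$. They satisfy Assumption~\ref{ass:field}, with $\nabla^2\Phi(p^\star)=2\psi'(0)I$.

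Since $\dot p=(v-\rho\omega)\ee$, the sensor rests at the source when
\begin{equation}
p=p^\star,\qquad \omega=\omega^\star:=v/\rho,\qquad \tau=\mu^\star:=d_\omega v/\rho .
\end{equation}
Both controllers maintain a bias $\mu$ that estimates $\mu^\star$. The objective is exponential convergence of $\tau$ to $\mu^\star$ and of
\begin{equation}
\xi:=(p-p^\star,\ \omega-\omega^\star,\ \mu-\mu^\star)
\end{equation}
to zero.

For the analysis, put $\alpha:=d_\omega/J$, $\beta:=\rho/J$, and
\begin{equation}
m:=J(\omega^\star-\omega),\qquad g:=\beta\nabla\Phi(p)^\top\ee,\qquad \ell:=\beta\nabla\Phi(p)^\top\nn .
\end{equation}
Here $m$ is the angular-momentum error, and $(g,\ell)$ is the scaled gradient in the body frame. Differentiation gives
\begin{subequations}\label{eq:error}
\begin{gather}
\dot p=\beta m\ee,\qquad \tfrac{\rm d}{{\rm d}t}\Phi(p)=mg,\qquad \dot m=-\alpha m+\mu^\star-\tau,\label{eq:error_a}\\
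\dot g=\omega^\star\ell+K_1m,\qquad \dot\ell=-\omega^\star g+K_2m,\label{eq:error_b}
\end{gather}
\end{subequations}
where
\begin{equation}\label{eq:K}
K_1:=\beta^2\ee^\top\nabla^2\Phi(p)\ee-\ell/J,\qquad K_2:=\beta^2\nn^\top\nabla^2\Phi(p)\ee+g/J .
\end{equation}

We also need constants that describe the field on the compact sets $S_R:=\{p:\Phi(p)\le R+1\}$, $R\ge\Phi^\star$. Let $L(R)$ be the smallest $L\ge1$ such that, for all $p\in S_R$ and all unit vectors $u$,
\begin{equation}\label{eq:L}
|\nabla\Phi(p)|\le L,\qquad \|\nabla^2\Phi(p)\|\le L,\qquad |\nabla\Phi(p)|+|u^\top\nabla^2\Phi(p)u|\ge1/L .
\end{equation}
It is finite because the last left-hand side is continuous and, by Assumption~\ref{ass:field}, never zero. Let
\begin{equation}\label{eq:eta}
\eta_R(\varepsilon):=\sqrt\varepsilon+\max\big\{\|\nabla^2\Phi(p)-\nabla^2\Phi(p')\|:\ p,p'\in S_R,\ |p-p'|\le\sqrt\varepsilon\big\}.
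\end{equation}
By uniform continuity, $\eta_R(\varepsilon)\to0$ as $\varepsilon\to0$. Finally, Taylor's formula at $p^\star$ and compactness give a constant $c_R$ such that, on $S_R$,
\begin{equation}\label{eq:equivalence}
|p-p^\star|\le c_R|\nabla\Phi(p)|,\qquad |\nabla\Phi(p)|\le c_R|p-p^\star|,\qquad \Phi(p)-\Phi^\star\le c_R|p-p^\star|^2 .
\end{equation}

\section{Control Designs and Main Results}
\label{sec:control}

Fix arbitrary gains $\kappa,b,\lambda>0$. If $m$ and $g$ were measured, one could apply $\tau=\mu+\kappa g$ and $\dot\mu=bm$. By \eqref{eq:error_a}, the energy
\begin{equation}\label{eq:V}
V:=\frac12m^2+\kappa\big(\Phi(p)-\Phi^\star\big)+\frac1{2b}(\mu-\mu^\star)^2
\end{equation}
would then satisfy $\dot V=-\alpha m^2$. This is the mechanism behind the averaged velocity-assisted system in \cite[Proposition~3]{Wang}. Our first design reproduces it from $\ym$ alone, with errors that vanish along with the state. Our second design chooses the frequency of the first one online.

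\subsection{Semi-Global Fixed-Frequency Design}

Let $0<\varepsilon\le1/(4\lambda)$, $h:=2\varepsilon$, and $t_k:=kh$. Cycle $k$ consists of a probing half $[t_k,t_k+\varepsilon)$ and a steering half $[t_k+\varepsilon,t_{k+1})$. During the cycle, the controller holds a bias $\mu=\mu_k$ and an amplitude $A_k>0$. For plant variables, a subscript $k$ denotes the value at $t_k$. For $s\in[0,1]$, define
\begin{equation}
W(s):=\sin2\pi s,\qquad \phi(s):=\Big(1,\ s,\ \int_0^sW(s')\,{\rm d}s'\Big)\in\R^3 .
\end{equation}
The control law is
\begin{subequations}\label{eq:law}
\begin{align}
\tau(t)&=\begin{cases}\mu_k-\dfrac{A_k}{\varepsilon}W'\Big(\dfrac{t-t_k}{\varepsilon}\Big)&\text{on the probing half},\\[2mm]
\mu_k+2\kappa\hat g_k&\text{on the steering half},\end{cases}\label{eq:law_tau}\\
\mu_{k+1}&=\mu_k+hb\,\hat m_k,\label{eq:law_mu}\\
A_{k+1}^2&=(1-\lambda h)A_k^2+\lambda h\,(\hat m_k^2+a^2).\label{eq:law_A}
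\end{align}
\end{subequations}
The constant $a\ge0$ is an amplitude floor. It is needed only in the presence of noise.

The estimates $\hat m_k$ and $\hat g_k$ are computed at the end of the probing half from
\[
Y_k(s):=\frac{\ym(t_k+\varepsilon s)-\ym(t_k)}{\varepsilon},\qquad s\in[0,1].
\]
Let $(P_k,Q_k)\in\R^3\times\R^3$ minimize
\begin{equation}\label{eq:fit}
\int_0^1\Big(Y_k(s)-\int_0^s\big(P+W(s')Q\big)^\top\phi(s')\,{\rm d}s'\Big)^2{\rm d}s ,
\end{equation}
and set
\begin{equation}\label{eq:estimates}
\hat m_k:=A_k\frac{P_k^\top Q_k}{|Q_k|^2},\qquad \hat g_k:=\frac{Q_k^{(1)}}{A_k},
\end{equation}
with $\hat m_k:=0$ if $Q_k=0$. The six components of $\phi$ and $W\phi$ span the same space as
\[
1,\quad s,\quad \cos2\pi s,\quad \sin2\pi s,\quad s\sin2\pi s,\quad \sin4\pi s .
\]
They are therefore linearly independent, and so are their primitives. Hence the minimizer is unique and equals $\int_0^1\chi(s)Y_k(s)\,{\rm d}s$ for a fixed smooth kernel $\chi:[0,1]\to\R^6$. The fit thus requires six integrators and no differentiation. It is linear in $Y_k$, and there is an absolute constant $c_\chi$ with
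\begin{equation}\label{eq:kernel}
|P_k|+|Q_k|\le c_\chi\sup_{s}|Y_k(s)| .
\end{equation}
The torque is bounded on each cycle, so closed-loop solutions exist for all $t\ge0$.

\subsubsection{Yaw-Rate Estimation via Least Squares}

Let $X:=(m,\mu-\mu^\star,g,\ell)$. Under the ideal feedback described above, \eqref{eq:error} reads $\dot X=FX+Gm$, where
\begin{equation}\label{eq:F}
F:=\begin{bmatrix}-\alpha&-1&-\kappa&0\\ b&0&0&0\\ 0&0&0&\omega^\star\\ 0&0&-\omega^\star&0\end{bmatrix},\qquad
G:=\begin{bmatrix}0\\0\\K_1\\K_2\end{bmatrix}.
\end{equation}
The system $\dot X=FX$ is observable from $m$. Indeed, if $m\equiv0$, then $\mu-\mu^\star$ is constant and equals $-\kappa g$, where $g$ is a sinusoid of frequency $\omega^\star>0$. This forces $X\equiv0$. Take $\Pi$ and $c_0$ from Lemma~\ref{lem:injection}, and put
\[
U:=X^\top\Pi X\ge|X|^2 .
\]
By \eqref{eq:K} and \eqref{eq:L}, there is $C_0\ge1$, depending only on the plant parameters and the gains, such that
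\begin{equation}\label{eq:C0}
c_0(1+|G|)^2\le C_0L(R)^2\qquad\text{whenever }p\in S_R .
\end{equation}

\begin{definition}\label{def:admissible}
Let $R\ge\Phi^\star$ and $M\ge C_0L(R)^2$. Cycle $k$ is \emph{$(R,M)$-admissible} if
\[
\Phi(p_k)\le R,\qquad A_k\le M,\qquad U_k\le MA_k^2,
\]
and $|\nu|\le\varepsilon^3A_k^2$ on $[t_k,t_{k+1}]$.
\end{definition}

The global result requires error bounds that are polynomial in $M$, so we adopt the following conventions. We write $f=\cO(\delta)$ if $|f|\le CM^q\delta$, where $C$ and $q$ depend only on $v,J,d_\omega,\rho,\kappa,b,\lambda$. In particular, they do not depend on $\Phi,R,M,\varepsilon,a$, or the state. We abbreviate $\eta:=\eta_R(\varepsilon)$, and we say that $\eta$ is \emph{small} if $CM^q\eta\le1$ for sufficiently large constants of the same kind. On an admissible cycle with small $\eta$, we have $L(R)=\cO(1)$, $A_k=\cO(1)$, $X_k=\cO(A_k)$, and $\varepsilon\le\eta\le1$. Within a cycle, $W$ stands for $W((t-t_k)/\varepsilon)$ on the probing half and for zero on the steering half.

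\begin{proposition}\label{prop:estimation}
Let Assumption~\ref{ass:field} hold, let cycle $k$ be $(R,M)$-admissible, and let $\eta$ be small. Then, throughout the cycle, $p\in S_R$ and
\begin{equation}\label{eq:within}
\begin{gathered}
m=m_k+A_kW+\cO(\varepsilon A_k),\qquad (g,\ell)=(g_k,\ell_k)+\cO(\varepsilon A_k),\\
K_i=K_{i,k}+\cO(\eta),\quad i=1,2 .
\end{gathered}
\end{equation}
Moreover, $Q_k\ne0$ and
\begin{equation}\label{eq:accuracy}
\hat m_k=m_k+\cO(\eta A_k),\qquad \hat g_k=g_k+\cO(\eta A_k).
\end{equation}
\end{proposition}

\begin{proof}
Write $A:=A_k$. The function $\bar m:=m-AW$ is continuous, agrees with $m$ at both ends of the cycle, and satisfies
\begin{equation}\label{eq:mbar}
\dot{\bar m}=-\alpha\bar m-\alpha AW-(\mu_k-\mu^\star)-u,
\end{equation}
where $u=0$ on the probing half and $u=2\kappa\hat g_k$ on the steering half.

\emph{Step 1: the probing half.} Equation \eqref{eq:mbar} gives $\bar m-m_k=\cO(\varepsilon A)$, and hence $m=\cO(A)$. It follows that $\theta-\theta_k=\cO(\varepsilon)$ and $p-p_k=\cO(\varepsilon)$. Since $\eta$ is small, $|p-p_k|\le\sqrt\varepsilon$. As long as $p\in S_R$, we have $mg=\cO(1)$, so $\Phi(p)$ rises by at most $\cO(\varepsilon)$, which is less than $1$. Thus $p$ stays in $S_R$, where $K_i=\cO(1)$. The linear part of \eqref{eq:error_b} is a rotation, so $(g,\ell)=\cO(A)$, and then $(g,\ell)-(g_k,\ell_k)=\cO(\varepsilon A)$. The estimate for $K_i$ now follows from \eqref{eq:K} and \eqref{eq:eta}. This proves \eqref{eq:within} on the probing half.

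\emph{Step 2: expansion of $g$.} By Step~1, $\dot g=\omega^\star\ell_k+K_{1,k}(m_k+AW)+\cO(\eta A)$ on the probing half. Integration gives
\begin{equation}\label{eq:g_expansion}
g(t_k+\varepsilon s)=\cc^\top\phi(s)+\cO(\varepsilon\eta A),\qquad
\cc:=\big(g_k,\ \varepsilon(\omega^\star\ell_k+K_{1,k}m_k),\ \varepsilon K_{1,k}A\big).
\end{equation}
Clearly $\cc=\cO(A)$. We claim that $\cc$ also has the lower bound
\begin{equation}\label{eq:excitation}
\varepsilon A=\cO(|\cc|).
\end{equation}
The third component of $\cc$ gives $\varepsilon A|K_{1,k}|\le|\cc|$. Since $|m_k|\le MA$, the second component then gives $\varepsilon\omega^\star|\ell_k|\le(1+M)|\cc|$. The first gives $|g_k|\le|\cc|$. Using $A\le M$ and $\varepsilon\le1$, we obtain
\[
\varepsilon A\big(|g_k|+|\ell_k|+|K_{1,k}|\big)=\cO(|\cc|).
\]
On the other hand, $\beta|\nabla\Phi|=|(g,\ell)|$ and $\beta^2\ee^\top\nabla^2\Phi\,\ee=K_1+\ell/J$. The last inequality in \eqref{eq:L} therefore yields $1=\cO(|g_k|+|\ell_k|+|K_{1,k}|)$, and \eqref{eq:excitation} follows.

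\emph{Step 3: the fit.} By \eqref{eq:excitation}, the remainder in \eqref{eq:g_expansion} is $\cO(\eta|\cc|)$. Hence
\[
mg=(m_k+AW)\,\cc^\top\phi+\cO(\eta A|\cc|)
\]
on the probing half. The noise changes $Y_k$ by at most $2\varepsilon^2A^2$, which is $\cO(\eta A|\cc|)$ by \eqref{eq:excitation}. Since $mg$ is the time derivative of $\Phi(p)$,
\[
Y_k(s)=\int_0^s\big(m_k\cc+W(s')A\cc\big)^\top\phi(s')\,{\rm d}s'+\cO(\eta A|\cc|).
\]
The fit reproduces the first term exactly. By linearity and \eqref{eq:kernel},
\begin{equation}\label{eq:PQ}
P_k=m_k\cc+\cO(\eta A|\cc|),\qquad Q_k=A\cc+\cO(\eta A|\cc|).
\end{equation}
As $\eta$ is small, $|Q_k|\ge A|\cc|/2>0$. Also, $AP_k-m_kQ_k=\cO(\eta A^2|\cc|)$. Therefore
\[
\hat m_k-m_k=\frac{(AP_k-m_kQ_k)^\top Q_k}{|Q_k|^2}=\cO(\eta A),\qquad
\hat g_k-g_k=\cO(\eta|\cc|)=\cO(\eta A).
\]

\emph{Step 4: the steering half.} We now know that $u=\cO(A)$ in \eqref{eq:mbar}. The argument of Step~1 therefore applies to the whole cycle.
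\end{proof}

\subsubsection{Amplitude Adaptation via Observability}

The estimates are reliable only while the amplitude is not too small compared with the state. Although \eqref{eq:law_A} responds only to $\hat m_k$, observability from $m$ ensures that it maintains this relation.

\begin{proposition}\label{prop:cycle}
There are $C_1,q_1>0$, depending only on the plant parameters and the gains, with the following property. Let Assumption~\ref{ass:field} hold, let cycle $k$ be $(R,M)$-admissible, and suppose that
\begin{equation}\label{eq:Delta}
\Delta:=C_1M^{q_1}\eta_R(\varepsilon)\le1 .
\end{equation}
Then the conclusions of Proposition~\ref{prop:estimation} hold, and
\begin{align}
U_{k+1}&\le MA_{k+1}^2,\label{eq:cone}\\
V_{k+1}&\le V_k-\alpha h\,\hat m_k^2+h\Delta A_k^2 .\label{eq:dissipation}
\end{align}
\end{proposition}

\begin{proof}
For large $C_1$ and $q_1$, condition \eqref{eq:Delta} makes $\eta$ small. Integrate \eqref{eq:mbar}, \eqref{eq:error_b}, and $mg$ over the cycle. Using \eqref{eq:law_mu}, \eqref{eq:within}, \eqref{eq:accuracy}, and the fact that $W$ has zero mean, we get
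\begin{align*}
X_{k+1}&=X_k+h(FX_k+G_km_k)+\cO(h\eta A_k),\\
\Phi(p_{k+1})&=\Phi(p_k)+hm_kg_k+\cO(h\eta A_k^2).
\end{align*}
In particular, $|X_{k+1}-X_k|^2=\cO(h^2A_k^2)=\cO(h\eta A_k^2)$. When we substitute in \eqref{eq:V}, the terms $m_kg_k$ and $m_k(\mu_k-\mu^\star)$ cancel, leaving
\[
V_{k+1}-V_k=-\alpha hm_k^2+\cO(h\eta A_k^2).
\]
Since $\hat m_k^2=m_k^2+\cO(\eta A_k^2)$, this gives \eqref{eq:dissipation} for large $C_1$ and $q_1$.

Next, use \eqref{eq:injection}, \eqref{eq:C0}, $M\ge C_0L(R)^2$, $U_k\le MA_k^2$, and $2\lambda h\le1$ to obtain
\[
U_{k+1}\le(1-2\lambda h)MA_k^2+\lambda hMm_k^2+\cO(h\eta A_k^2).
\]
The update \eqref{eq:law_A} gives
\[
MA_{k+1}^2\ge(1-\lambda h)MA_k^2+\lambda hMm_k^2+\cO(h\eta A_k^2).
\]
Thus $MA_{k+1}^2-U_{k+1}\ge hA_k^2\big(\lambda M+\cO(\eta)\big)$, which is nonnegative for large $C_1$ and $q_1$.
\end{proof}

\subsubsection{Stability Analysis}

Combining the energy with the squared amplitude yields a quantity that contracts at every cycle, up to a term due to the floor $a$.

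\begin{theorem}\label{thm:semiglobal}
Let Assumption~\ref{ass:field} hold, and let $v,J,d_\omega,\rho,\kappa,b,\lambda>0$. For every $r\ge1$ there are $\varepsilon_0,a_0,C,\gamma>0$ with the following property. If
\[
0<\varepsilon\le\varepsilon_0,\quad 0<A_0\le r,\quad |\xi(0)|\le rA_0,\quad 0\le a\le\min\{A_0,a_0\},\quad \sup_t|\nu(t)|\le\varepsilon^3a^2,
\]
then, for every initial heading, the solution of \eqref{eq:plant} under \eqref{eq:law}--\eqref{eq:estimates} satisfies
\begin{equation}\label{eq:main_bound}
|\xi(t)|+A_k+\varepsilon|\tau(t)-\mu^\star|\le C\big(A_0e^{-\gamma t}+a\big),\qquad t\in[t_k,t_{k+1}),\ k\ge0 .
\end{equation}
In particular, if $\nu=0$, $a=0$, and $A_0=1$, then $(p,\omega,\mu,\tau)$ converges exponentially to $(p^\star,\omega^\star,\mu^\star,\mu^\star)$ from every initial state with $|\xi(0)|\le r$.
\end{theorem}

\begin{proof}
Let $E_k:=V_k+(\alpha/\lambda)A_k^2$. Let $\bar E>0$ bound $E_0$ over all the initial data allowed in the theorem, and put $R:=\Phi^\star+\bar E/\kappa$. By \eqref{eq:equivalence}, we can choose
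\[
M\ge\max\big\{C_0L(R)^2,\ (\lambda\bar E/\alpha)^{1/2}\big\}
\]
such that $U_0\le MA_0^2$ for all these data. We prove by induction that
\begin{equation}\label{eq:induction}
E_k\le\bar E,\qquad U_k\le MA_k^2,\qquad A_k\ge a .
\end{equation}
These inequalities hold for $k=0$. Whenever they hold, cycle $k$ is $(R,M)$-admissible. By \eqref{eq:equivalence}, they also imply $E_k\le C_2A_k^2$ for a constant $C_2\ge\alpha/\lambda$ that is independent of $\varepsilon$, $a$, and $k$. Set
\[
\gamma:=\frac{\alpha}{4C_2}\le\frac\lambda4,\qquad a_0^2:=\frac{2\gamma\bar E}{\alpha},
\]
and choose $\varepsilon_0\le1/(4\lambda)$ such that $\Delta\le\min\{1,\alpha/2\}$ for $\varepsilon\le\varepsilon_0$.

Assume \eqref{eq:induction} for some $k$. Add $\alpha/\lambda$ times \eqref{eq:law_A} to \eqref{eq:dissipation}. The terms in $\hat m_k^2$ cancel, and
\begin{equation}\label{eq:E_decay}
E_{k+1}\le E_k-\frac\alpha2hA_k^2+\alpha ha^2\le(1-2\gamma h)E_k+\alpha ha^2\le\bar E .
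\end{equation}
The other two inequalities at $k+1$ follow from \eqref{eq:cone} and \eqref{eq:law_A}. This completes the induction.

Iterating \eqref{eq:E_decay} gives
\[
\frac\alpha\lambda A_k^2\le E_k\le C_2A_0^2e^{-2\gamma t_k}+\frac{\alpha a^2}{2\gamma}.
\]
By Proposition~\ref{prop:estimation}, \eqref{eq:equivalence}, and \eqref{eq:law_tau}, the left-hand side of \eqref{eq:main_bound} is at most a constant times $A_k$. Since $\gamma h\le1/8$, the estimate \eqref{eq:main_bound} follows.
\end{proof}

For later use, note that $mg=\cO(A_k^2)$ on each cycle. After enlarging $C$, the solutions in Theorem~\ref{thm:semiglobal} therefore also satisfy
\begin{equation}\label{eq:signal_bound}
\Phi(p_k)\le C,\qquad \max_{t\in[t_k,t_{k+1}]}|\Phi(p(t))-\Phi(p_k)|\le ChA_k^2,\qquad k\ge0 .
\end{equation}

\begin{remark}
Theorem~\ref{thm:semiglobal} uses only the measurement of \cite[Theorem~1]{Wang} and is semi-global like \cite[Theorem~2]{Wang}. As in those results, the frequency threshold depends on the plant and the field. The practical stability property is retained as well. For $a=0$, summing \eqref{eq:E_decay} and \eqref{eq:dissipation} gives $V_k\le V_0+2\Delta\bar E/\alpha$, and $\Delta\to0$ as $\varepsilon\to0$. By \eqref{eq:within}, a small initial error thus stays small, apart from the ripple $A_kW$ in $m$. A ripple of this kind is removed by a change of variables in \cite{Wang}, whereas here it dies out.
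\end{remark}

\begin{remark}
The right-hand side of \eqref{eq:main_bound} does not vanish when $\xi(0)=0$. This is unavoidable when $\Phi^\star$ is unknown. Suppose that a deterministic causal controller, with a given initialization, keeps the vehicle exactly on the desired motion. It then answers the constant signal $\Phi^\star$ with the constant torque $\mu^\star$. Start the same controller at $p_0\ne p^\star$, with $\omega(0)=\omega^\star$, in the field $\Phi-\Phi(p_0)+\Phi^\star$. It sees the same signal, and the sensor stays at $p_0$ forever.
\end{remark}

\subsection{Global Self-Tuning Design}

We now remove the need to know $\varepsilon_0$. In this subsection, $\nu=0$ and $a=0$. Choose a \emph{schedule} $\sigma:[1,\infty)\to(0,1/(4\lambda)]$. The controller runs in stages. A stage with starting time $T$ and level $N$ applies \eqref{eq:law}--\eqref{eq:estimates} with $\varepsilon=\sigma(N)$, beginning with amplitude $1$ and the current bias. Cycles are numbered consecutively across stages, with $t_{k+1}=t_k+h$ and $h=2\sigma(N)$. The first stage has $T=0$, $N=1$, and any initial bias.

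At the end of cycle $k$, the controller checks whether
\begin{subequations}\label{eq:tests}
\begin{align}
\ym(t_{k+1})&\le N,\label{eq:test_level}\\
A_{k+1}&\le Ne^{-(t_{k+1}-T)/N},\label{eq:test_decay}\\
\max_{t\in[t_k,t_{k+1}]}|\ym(t)-\ym(t_k)|&\le NhA_k^2 .\label{eq:test_signal}
\end{align}
\end{subequations}
If all three tests are passed, the stage continues. Otherwise, a new stage starts at $t_{k+1}$ with level $2\max\{N,Z\}$. Here $Z$ is the running maximum of all values $|\ym(t_i)|$, $|\mu_i|$, $A_i$, and $|\hat g_i|$ produced up to and including time $t_{k+1}$.

The difficulty is that a stage might pass every test although its frequency is too low for the estimates to be accurate. The next result shows that the vehicle then reaches the source anyway.

\begin{proposition}\label{prop:final_stage}
Let Assumption~\ref{ass:field} hold. If a stage never ends, then, whatever its values of $N$ and $\varepsilon$, $(\xi,\tau)$ converges exponentially to $(0,\mu^\star)$.
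\end{proposition}

\begin{proof}
\emph{Step 1: the limiting motion.} By \eqref{eq:test_decay}, $A_k$ decays exponentially. From \eqref{eq:law_A} we get $|\hat m_k|\le A_{k+1}/\sqrt{\lambda h}$. From \eqref{eq:kernel} and \eqref{eq:test_signal} we get $|\hat g_k|\le2c_\chi NA_k$. Hence $\mu$ and $\tau$ converge exponentially to a common limit $\mu_\infty$, and $\omega$ converges exponentially to $\omega_\infty:=\mu_\infty/d_\omega$. If $\omega_\infty=0$, then the heading converges and the vehicle escapes to infinity, contrary to \eqref{eq:test_level}. So $\omega_\infty\ne0$. Define
\[
\tilde\omega:=\omega-\omega_\infty,\qquad \delta:=\frac v{\omega_\infty}-\rho,\qquad z:=p+\delta\nn .
\]
Then $\dot z=-(v/\omega_\infty)\tilde\omega\ee$, so $z$ converges exponentially to a point $z_\infty$. It suffices to show that $\delta=0$ and $z_\infty=p^\star$.

By \eqref{eq:test_signal}, $\Phi(p(t))$ has a limit $\Phi_\infty$. Let $\mathcal K$ be the set of cycles $k$ of the stage such that $A_i\le A_k$ for all $i\ge k$. It is infinite because $A_k>0$ and $A_k\to0$. As $k\to\infty$ in $\mathcal K$,
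\begin{equation}\label{eq:flat}
\sup_{t\ge t_k}|\Phi(p(t))-\Phi_\infty|\le2Nh\sum_{i\ge k}A_i^2\le2NhA_k\sum_{i\ge k}A_i=o(A_k).
\end{equation}

\emph{Step 2: rescaling.} Let $\zeta_1:=(z-z_\infty)^\top\ee$ and $\zeta_2:=(z-z_\infty)^\top\nn$. On the probing half of cycle $k$, with time measured from $t_k$,
\begin{equation}\label{eq:rescale}
\begin{gathered}
\dot\zeta_1=\omega\zeta_2-\frac v{\omega_\infty}\tilde\omega,\qquad \dot\zeta_2=-\omega\zeta_1,\\
J\dot{\tilde\omega}=-d_\omega\tilde\omega+(\mu_k-\mu_\infty)-\frac{A_k}\varepsilon W'(t/\varepsilon).
\end{gathered}
\end{equation}
Let $D_k$ be the norm of the data vector $(\zeta_{1,k},\zeta_{2,k},\tilde\omega_k,\mu_k-\mu_\infty,A_k)$, so that $A_k\le D_k\to0$. Along a subsequence of $\mathcal K$, the data divided by $D_k$ converge to a unit vector. Regard \eqref{eq:rescale} as a linear system whose coefficient $\omega$ tends uniformly to $\omega_\infty$. Then $(\zeta_1,\zeta_2,\tilde\omega)/D_k$ converges uniformly on $[0,\varepsilon]$ to a solution of
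\begin{equation}\label{eq:limit}
\dot{\bar\zeta}_1=\omega_\infty\bar\zeta_2-\frac v{\omega_\infty}\bar\omega,\qquad
\dot{\bar\zeta}_2=-\omega_\infty\bar\zeta_1,\qquad
J\dot{\bar\omega}=-d_\omega\bar\omega+\bar\mu-\frac{\bar A}\varepsilon W'(t/\varepsilon),
\end{equation}
where $(\bar\zeta_1(0),\bar\zeta_2(0),\bar\omega(0),\bar\mu,\bar A)$ is that unit vector. Since $W'$ is not constant,
\begin{equation}\label{eq:implication}
\bar\omega\equiv0\quad\Longrightarrow\quad\bar\mu=\bar A=0 .
\end{equation}

\emph{Step 3: $\delta=0$.} Suppose that $\delta\ne0$. Since $\omega_\infty\ne0$, every point of the circle with center $z_\infty$ and radius $|\delta|$ is a limit point of $p(t)$. So $\Phi=\Phi_\infty$ on this circle. The circle does not contain $p^\star$, because the value $\Phi^\star$ is taken only once. Hence $\nabla\Phi$ is nonzero and normal to the circle at each of its points, and the radial derivative of $\Phi$ is bounded away from zero nearby. Thus there is a constant $C'$ such that, for large $t$,
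\[
|\zeta_1^2+\zeta_2^2-2\delta\zeta_2|=\big||p-z_\infty|^2-\delta^2\big|\le C'|\Phi(p)-\Phi_\infty| .
\]
Dividing by $D_k$ and using \eqref{eq:flat}, we find $\bar\zeta_2\equiv0$. The second equation in \eqref{eq:limit} gives $\bar\zeta_1\equiv0$, and the first then gives $\bar\omega\equiv0$. By \eqref{eq:implication}, the unit vector is zero, a contradiction.

\emph{Step 4: $z_\infty=p^\star$.} We now have $\omega_\infty=\omega^\star$, $\mu_\infty=\mu^\star$, $p=z$, and $m=-J\tilde\omega$. Suppose that $\nabla\Phi(z_\infty)\ne0$. Repeat Step~2 for the last equation of \eqref{eq:rescale} alone, with $D_k:=|(\tilde\omega_k,\mu_k-\mu_\infty,A_k)|$. Pass to a further subsequence along which $\ee(t_k)$ converges. Then $g(t_k+\cdot)$ converges uniformly on $[0,\varepsilon]$ to a nonzero sinusoid $\bar g$. Divide the identity
\[
\Phi(p(t_k+t))-\Phi(p_k)=-J\int_{t_k}^{t_k+t}\tilde\omega g\,{\rm d}t'
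\]
by $D_k$ and use \eqref{eq:flat}. This gives $\bar\omega\bar g\equiv0$. Since $\bar g$ has isolated zeros, $\bar\omega\equiv0$, and \eqref{eq:implication} again contradicts the normalization. Hence $z_\infty$ is the critical point $p^\star$.
\end{proof}

It remains to show that some stage never ends. For this, we ask that
\begin{equation}\label{eq:growth}
\lim_{N\to\infty}\big(NL(N)\big)^q\,\eta_N\big(\sigma(N)\big)=0\qquad\text{for every }q>0 .
\end{equation}
This condition involves neither the plant parameters nor the initial state. Every field satisfying Assumption~\ref{ass:field} admits such a schedule: for large $N$, take $\sigma(N)$ so small that $\eta_N(\sigma(N))\le(NL(N))^{-N}$. Section~\ref{sec:examples} gives one schedule that serves a large class of fields at once.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass:field} and \eqref{eq:growth} hold, and let the measurement be noise-free. Then, for all $v,J,d_\omega,\rho,\kappa,b,\lambda>0$ and every initial position, heading, yaw rate, and bias, the self-tuning design has finitely many stages, and $(p,\omega,\mu,\tau)$ converges exponentially to $(p^\star,\omega^\star,\mu^\star,\mu^\star)$. In particular, the torque is bounded and the probing frequency is eventually constant.
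\end{theorem}

\begin{proof}
By Proposition~\ref{prop:final_stage}, we only have to exclude infinitely many stages. Suppose that they occur, with starting times $T_j$ and levels $N_j\ge2^j$, $j\ge0$. Condition \eqref{eq:growth} implies $\sigma(N_j)\to0$.

\emph{Step 1: a crude bound at $T_j$.} Let $j\ge1$. By the choice of $N_j$, we have $\Phi(p)\le N_j$ and $|\mu|\le N_j$ at time $T_j$. In particular, $|(g,\ell)|\le\beta L(N_j)$ at that time. On $[0,T_j)$, the terms other than $-\alpha\bar m$ on the right-hand side of \eqref{eq:mbar} have total magnitude at most $(\alpha+1+2\kappa)N_j+\mu^\star$. The function $\bar m$ is continuous across cycles, so
\[
|m(T_j)|\le|m(0)|+\frac{(\alpha+1+2\kappa)N_j+\mu^\star}{\alpha}.
\]
Hence there is $C_3\ge C_0$, independent of $j$, such that
\[
U(T_j)\le M_j:=C_3\big(N_jL(N_j)\big)^2 .
\]
Since the amplitude is reset to $1$, the first cycle of stage $j$ is $(N_j,M_j)$-admissible.

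\emph{Step 2: the energy stays bounded.} Let $\Delta_j:=C_1M_j^{q_1}\eta_{N_j}(\sigma(N_j))$. By \eqref{eq:growth}, for all large $j$ we have $\Delta_j\le N_j^{-4}$ and $h\le1$. For these $j$, every cycle of stage $j$, including the last, is $(N_j,M_j)$-admissible. This follows by induction. If an admissible cycle is not the last one, it passes \eqref{eq:test_level} and \eqref{eq:test_decay}, so $\Phi(p_{k+1})\le N_j$ and $A_{k+1}\le N_j\le M_j$. The remaining requirement is \eqref{eq:cone}.

All amplitudes used in the stage satisfy $A_k\le N_je^{-(t_k-T_j)/N_j}$. Summing \eqref{eq:dissipation} over the stage therefore gives
\[
V(T_{j+1})-V(T_j)\le\Delta_jN_j^2\sum_{i\ge0}he^{-2ih/N_j}\le\Delta_jN_j^2\Big(h+\frac{N_j}2\Big)\le\frac2{N_j}.
\]
A restart does not change $V$, and $\sum_j1/N_j<\infty$. So the sequence $V(T_j)$ is bounded. Since $\Phi$ is radially unbounded, there is $r\ge1$ with $|\xi(T_j)|\le r$ for all $j$.

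\emph{Step 3: a late stage passes all tests.} Apply Theorem~\ref{thm:semiglobal} with this $r$, with $A_0=1$ and $a=0$, and with time measured from $T_j$. The resulting constants $\varepsilon_0,C,\gamma$ do not depend on $j$. Take $j$ so large that $\sigma(N_j)\le\varepsilon_0$ and $N_j\ge\max\{C,1/\gamma\}$. Then \eqref{eq:main_bound} and \eqref{eq:signal_bound} show that every cycle of stage $j$ passes all the tests \eqref{eq:tests}. This stage never ends, which is a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:global} concerns one controller that works for all initial states and all positive plant parameters. No frequency threshold has to be known. However, the number of stages, the peak torque, and the convergence rate may depend on the plant, the field, and the initial state. The noise bound of Theorem~\ref{thm:semiglobal} is not claimed for the supervisor. Apart from ensuring $\sigma(N)\to0$, condition \eqref{eq:growth} is used only to keep the energy bounded through the unsuccessful stages.
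\end{remark}

\section{Examples}
\label{sec:examples}

The examples in this section are analytical. We first make condition \eqref{eq:growth} explicit.

\begin{corollary}\label{cor:explicit}
Let $\sigma(N)=e^{-N^2}/(4\lambda)$, and let the measurement be noise-free. The conclusion of Theorem~\ref{thm:global} holds for every $C^3$ field that satisfies Assumption~\ref{ass:field} and, for some $c>0$,
\begin{equation}\label{eq:explicit}
|\nabla\Phi|^{-1}+|\nabla\Phi|+\|\nabla^2\Phi\|+\|\nabla^3\Phi\|\le e^{c\Phi}
\end{equation}
outside a compact set. Neither $c$ nor this set needs to be known.
\end{corollary}

\begin{proof}
There is $C$ such that, for large $N$, both $L(N+1)$ and the maximum of $\|\nabla^3\Phi\|$ on $S_{N+1}$ are at most $Ce^{cN}$. Hence $L(N+1)\sqrt{\sigma(N)}<1$ for large $N$, and a segment of length at most $\sqrt{\sigma(N)}$ that starts in $S_N$ stays in $S_{N+1}$. The mean value inequality gives $\eta_N(\sigma(N))\le(1+Ce^{cN})\sqrt{\sigma(N)}$, which implies \eqref{eq:growth}.
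\end{proof}

Condition \eqref{eq:explicit} holds for $\log(1+|p|^2)$, $\sqrt{1+|p|^2}$, and $e^{|p|^2}$. It also holds for every polynomial that satisfies Assumption~\ref{ass:field}. To see this, recall that an eventually positive semialgebraic function of one variable $s$ is asymptotic to a positive multiple of a rational power of $s$ as $s\to\infty$ \cite{BCR}. Apply this fact to the minima of $\Phi$ and of $|\nabla\Phi|$ on the circle $|p|=s$. It shows that $\Phi$ grows at least like a positive power of $|p|$, while the left-hand side of \eqref{eq:explicit} grows at most polynomially. The same controller therefore converges globally in all positive definite quadratic fields and in the nonconvex Rosenbrock field $(1-p_1)^2+100(p_2-p_1^2)^2$.

The quadratic field $\Phi(p)=|p|^2$, used in the simulations of \cite{Wang}, shows why the fit needs the third component of $\phi$. Suppose that the vehicle circles the source at a wrong constant rate $\omega\notin\{0,\omega^\star\}$. The sensor then follows a level curve, the signal is constant, and $g=\dot g=0$. Thus $m$ cannot be found by dividing the rate of change of the signal by $g$. However, \eqref{eq:K} gives $K_1=2\beta v/(J\omega)\ne0$. For a probe that starts on this motion, $\cc=(0,0,\varepsilon K_1A_k)$, and by \eqref{eq:PQ} the third components of $P_k$ and $Q_k$ still determine $m$ up to the error in \eqref{eq:accuracy}.

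\section{Conclusion}
\label{sec:conclusion}

A constant-speed, torque-controlled vehicle can bring its lateral sensor exactly to the source, at an exponential rate, using only the scalar signal. This holds in $C^2$ radially unbounded fields whose only critical point is a nondegenerate minimum. With noise-free measurements, convergence is semi-global at a fixed high frequency. It is global when a supervisor selects the frequency and \eqref{eq:growth} holds. We do not know whether one controller can be globally convergent for all fields satisfying Assumption~\ref{ass:field}. Prescribed torque limits, a noise-tolerant supervisor, and a numerical study of the transients are also left open.

\end{document}
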